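# A Mean Value Proof of the Convergence of Robust Collaborative Autoencoders

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust collaborative autoencoders (RCA) detect anomalies by training only on samples with small reconstruction error. The main theorem about RCA says that this training reaches approximate stationary points of the loss on the clean data, with an accuracy set by the selection bias. We prove it with the mean value theorem and one line of algebra. The proof uses no auxiliary lemma, not even the usual descent lemma. It keeps the sharp constant and needs neither bounded gradients, second derivatives, nor square-summable step sizes. The same argument handles random mini-batches and gives a corrected condition under which RCA ranks every anomaly above every normal point.

## 1 Introduction

An autoencoder trained on contaminated data can learn to reconstruct the anomalies it is meant to expose. Liu et al. (2021) counter this by discarding the points with the largest loss from each mini-batch. Their main result, Theorem 1, compares the resulting update direction with the gradient of the clean loss. If the squared distance between the two never exceeds $C$, then the smallest squared norm of the clean gradient along the run is asymptotically at most $C$. They derive their other two theorems from this one.

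Their proof starts from the descent lemma, the quadratic upper bound for smooth functions. It separates the bias by Young's inequality and controls the quadratic term by a uniform gradient bound. It then forms a weighted average and shows that two remainders vanish. The literature on biased gradients contains a shorter argument, which also starts from the descent lemma.

This paper makes three contributions. First, we prove the theorem directly, under fewer hypotheses and with no remainder terms. The complete proof is Appendix A.1. Second, we apply the same argument to random mini-batches and to the separation of anomalies in the convex case. Finally, we give examples showing that the constant $C$ is sharp and that the two secondary theorems of Liu et al. need correction.

## 2 Related Work

Shah et al. (2020) analyzed the selection of the single lowest-loss sample for convex losses. The ball in which clean losses lie below outlier losses comes from their work. Liu et al. (2021) retain a fraction of each mini-batch and allow non-convex losses. Haddock et al. (2026) prove linear convergence of a quantile-based rule under convexity assumptions.

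The main theorem is a statement about gradient descent with errors. Bertsekas & Tsitsiklis (2000) treat vanishing or zero-mean errors, and Ramaswamy & Bhatnagar (2018) treat persistent bounded errors through set-valued dynamics. Polyak et al. (2023) study bounded errors under the Polyak–Łojasiewicz inequality. Berahas et al. (2026) give a recent survey.

The closest work, and the simplest earlier argument we know, is that of Ajalloeian & Stich (2020, Lemmas 2 and 3). It is written for constant steps but adapts at once to decreasing ones. Written out in full, it integrates the gradient along a step to obtain the descent lemma, substitutes the update, completes a square, and averages over the iterations. We borrow the completed square from that argument. The use of the mean value theorem along a step is also classical, for example in line-search analysis (Bertsekas, 1999).

Our simplification is to feed the mean value identity straight into the square, so that the descent lemma and its integral are no longer needed. The price is a step threshold of $1/(2M)$ instead of $1/M$, where $M$ is the smoothness constant. This costs nothing when the steps tend to zero. The saving over Liu et al. is most of the proof. The saving over Ajalloeian & Stich is one lemma in an already short argument, and we claim no new convergence rate.

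## 3 Methodology

There are $n$ data points with differentiable losses $f_1,\dots,f_n$, defined on a Euclidean parameter space. The anomalies form an index set $\mathcal O$ of size $\epsilon n$, and the clean loss is
$$F(\mathbf w)=\sum_{i\notin\mathcal O}f_i(\mathbf w).$$
As in Liu et al. (2021), the analysis concerns the selection rule applied to one autoencoder.

### 3.1 Sample Selection

At parameter $\mathbf w_t$, rank the losses in increasing order as $f_{(1)},\dots,f_{(n)}$, breaking ties by index. Draw a mini-batch of size $k$ and retain its $\beta k$ members of lowest rank. Let $p_i$ be the probability that the point of rank $i$ is drawn and retained. The iteration is
$$\mathbf w_{t+1}=\mathbf w_t-\eta_t\mathbf g_t,\qquad \mathbf g_t=\sum_{i=1}^n p_i\nabla f_{(i)}(\mathbf w_t),\qquad \eta_t>0, \tag{1}$$
and its selection bias is
$$C=\sup_t\|\nabla F(\mathbf w_t)-\mathbf g_t\|^2. \tag{2}$$
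The values of the $p_i$ play no role in the proof. We number the assumptions as Liu et al. do.

**Assumption 1 (Gradient Regularity)** *$\|\nabla f_i(\mathbf w)\|\le G$ for all $i$ and $\mathbf w$.*

**Assumption 2 (Bounded Clean Objective)** *$\sup F-\inf F\le B<\infty$.*

**Assumption 3 (Individual Smoothness)** *Each $\nabla f_i$ is $L_i$-Lipschitz.*

By the triangle inequality, $\nabla F$ is then $M$-Lipschitz with $M=n(1-\epsilon)\max_iL_i$.

**Theorem 1** *Suppose Assumptions 2 and 3 hold, $\sum_t\eta_t=\infty$, and $\eta_t\to0$. Then the iterates (1) satisfy*
$$\lim_{T\to\infty}\ \min_{0\le t\le T}\|\nabla F(\mathbf w_t)\|^2\ \le\ \liminf_{t\to\infty}\|\nabla F(\mathbf w_t)\|^2\ \le\ C.$$

**Remark 1** *This contains Theorem 1 of Liu et al., which also requires Assumption 1, twice differentiability, and $\sum_t\eta_t^2<\infty$ (printed there as "$\le\infty$"). They write the conclusion as "$\to C$". Their proof and their Remark 1 show that this means the upper bound above. The limit can equal $C$ and can be strictly smaller (Section 4.1).*

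**Remark 2** *Their theorem is stated for the deterministic iteration (1), but their proof takes expectations over sampled updates. That reading is covered too. Replace $\mathbf g_t$ in the update by the sum of the retained gradients of a fresh mini-batch, drawn without replacement. Let $C$ be a constant that bounds the supremum in (2) almost surely. Under Assumptions 1–3,*
$$\min_{0\le t\le T}\mathbb E\|\nabla F(\mathbf w_t)\|^2\le C+\frac{2B+2M(\beta kG)^2\sum_{t\le T}\eta_t^2}{\sum_{t\le T}\eta_t}. \tag{3}$$
*The fraction tends to zero under their step size conditions.*

### 3.2 Separation of Anomalies

The convex setting has two further assumptions.

**Assumption 4 (Equal Minima)** *Every $f_i$ has minimum value $0$.*

**Assumption 5 (Individual Strong Convexity)** *Every $f_i$ is $\mu_i$-strongly convex, with $\mu_i>0$.*

Following Liu et al., suppose that all clean losses vanish at a point $\mathbf w^*$, and that the minimizer of each anomalous loss lies at distance at least $\delta>0$ from $\mathbf w^*$. Put
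$$m=n(1-\epsilon)\min_i\mu_i,\qquad L^c=\max_{i\notin\mathcal O}L_i,\qquad \mu^o=\min_{j\in\mathcal O}\mu_j,\qquad \kappa=\sqrt{L^c/\mu^o}.$$
Let $\mathcal B_r(\mathbf w^*)$ be the set of points within distance $r$ of $\mathbf w^*$ at which every clean loss is strictly smaller than every anomalous loss.

**Theorem 2** *In this setting, suppose Assumptions 3–5 hold, $\sum_t\eta_t=\infty$, $\eta_t\to0$, and*
$$C<\Big(\frac{m\delta}{1+\kappa}\Big)^2. \tag{4}$$
*Then for some $r>0$, the set $\mathcal B_r(\mathbf w^*)$ contains all but finitely many iterates of (1), and all of their limit points.*

**Remark 3** *Theorem 3 of Liu et al. uses the condition $C\le(\delta/((1+\kappa)m))^2$. For $m>1$ this implies (4). For $m<1$ it can be insufficient (Section 4.2). We omit Assumptions 1 and 2 here because they contradict Assumption 5 on the whole parameter space.*

The proofs are in the Appendix.

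## 4 Examples

One family of scalar problems shows how the statements must be read. Take $c$ clean points with loss $\rho(w)$ and two anomalies with losses $\rho(w-a)$ and $\rho(w+a)$, where $a=1/(2c)$. Let $k=n$ and $\beta k=1$, so that each step follows the smallest loss. Let $\eta_t=1/(t+1)$.

### 4.1 Results for the Main Theorem

Take $\rho(w)=1-e^{-w^2/2}$. Assumptions 1–3 hold with $G=e^{-1/2}$ and $B=M=c$.

If $w_0=a$, the selected point is an anomaly with zero gradient, so the iterates never move. Then $|F'(w_t)|^2=C>0$ for all $t$, and the bound of Theorem 1 is attained.

If instead $c=2$ and $0<w_0<a/2$, the iterates stay positive and decrease, since $0<\rho'(w)<w$ for $w>0$. A clean point is always selected. The limit of the iterates is $0$, because $\sum_t\eta_t=\infty$. Hence $F'(w_t)\to0$, while $C=\rho'(w_0)^2>0$. So the upper bound cannot be replaced by an equality.

### 4.2 Results for the Secondary Theorems

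Theorem 2 of Liu et al. assumes $C\le\min(n\epsilon G,M\delta)^2$. It asserts that some iterate has a clean gradient no larger than that at some stationary point of the full loss. Consider the first run above, with $\delta=a$. The hypothesis holds, since
$$\sqrt C=c\rho'(a)\le ca=M\delta=\tfrac12<2G=n\epsilon G.$$
A stationary point of the full loss satisfies
$$w\,\big(ce^{a^2/2}+2\cosh aw\big)=2a\sinh aw.$$
Thus $|w|\le a|\tanh aw|\le a^2|w|$, which forces $w=0$. The clean gradient vanishes there but at no iterate, so the assertion fails. What follows from Theorem 1 is the upper bound $\liminf_t\|\nabla F(\mathbf w_t)\|\le\min(n\epsilon G,M\delta)$.

For their Theorem 3, take $c=1$, $\rho(w)=w^2/4$, and $w_0=a=1/2$. All five assumptions hold on $[-1,1]$, with $m=\delta=1/2$ and $\kappa=1$. The iterates stay at $a$, and
$$C=\tfrac1{16}\le\tfrac14=\Big(\frac{\delta}{(1+\kappa)m}\Big)^2.$$
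Yet at $a$ an anomaly has zero loss and the clean point has positive loss. Their condition therefore does not guarantee separation.

## 5 Conclusion

The convergence theorem for RCA rests on one fact. While the squared norm of the clean gradient exceeds $C$ by a fixed margin, each short step lowers the clean loss in proportion to the step size, and a bounded loss cannot fall at that rate forever. The mean value theorem and the expansion of a square suffice to show this. Bounding $C$ for a given network, and accounting for the exchange of samples between two autoencoders, are separate problems that we do not address.

## A Appendix

### A.1 Proof of Theorem 1

Write $\mathbf u_t=\nabla F(\mathbf w_t)$. By the mean value theorem,
$$F(\mathbf w_t)-F(\mathbf w_{t+1})=\eta_t\langle\mathbf v_t,\mathbf g_t\rangle, \tag{5}$$
where $\mathbf v_t$ is the gradient of $F$ at a point of the segment $[\mathbf w_t,\mathbf w_{t+1}]$. For all large $t$ we have $\|\mathbf v_t-\mathbf u_t\|\le M\eta_t\|\mathbf g_t\|\le\frac12\|\mathbf g_t\|$, so by Cauchy–Schwarz
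$$2\langle\mathbf v_t,\mathbf g_t\rangle\ \ge\ 2\langle\mathbf u_t,\mathbf g_t\rangle-\|\mathbf g_t\|^2\ =\ \|\mathbf u_t\|^2-\|\mathbf u_t-\mathbf g_t\|^2\ \ge\ \|\mathbf u_t\|^2-C. \tag{6}$$
If the right side eventually stayed above some $\gamma>0$, every later step would lower $F$ by at least $\gamma\eta_t/2$. This is impossible, because $\sum_t\eta_t=\infty$ and $F$ is bounded below. Hence $\inf_t\|\mathbf u_t\|^2\le\liminf_t\|\mathbf u_t\|^2\le C$. ∎

### A.2 Proof of Remark 2

Let $\mathbf h_t$ be the sum of the retained gradients. Then $\|\mathbf h_t\|\le\beta kG$, and the conditional mean of $\mathbf h_t$ given the past is $\mathbf g_t$. Identity (5), with $\mathbf h_t$ as the direction, gives
$$F(\mathbf w_t)-F(\mathbf w_{t+1})\ge\eta_t\langle\mathbf u_t,\mathbf h_t\rangle-M(\beta kG)^2\eta_t^2.$$
All terms are bounded, so we may take expectations. The equality in (6) gives
$$2\,\mathbb E\langle\mathbf u_t,\mathbf h_t\rangle=2\,\mathbb E\langle\mathbf u_t,\mathbf g_t\rangle\ge\mathbb E\|\mathbf u_t\|^2-C.$$
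Summing over $t\le T$ yields
$$\sum_{t\le T}\eta_t\big(\mathbb E\|\mathbf u_t\|^2-C\big)\le2B+2M(\beta kG)^2\sum_{t\le T}\eta_t^2.$$
Bounding each expectation below by the smallest one proves (3). ∎

### A.3 Proof of Theorem 2

By (4), we can choose $r$ with $\sqrt C/m<r<\delta/(1+\kappa)$. The function $F$ is $m$-strongly convex with minimum $F(\mathbf w^*)=0$, so
$$\frac m2\|\mathbf w-\mathbf w^*\|^2\le F(\mathbf w)\le\langle\nabla F(\mathbf w),\mathbf w-\mathbf w^*\rangle-\frac m2\|\mathbf w-\mathbf w^*\|^2\le\frac{\|\nabla F(\mathbf w)\|^2}{2m}. \tag{7}$$
Put $D_t=F(\mathbf w_t)-C/(2m)$. Relations (5) and (6) do not use Assumption 2. Together with (7), they give the standard Polyak–Łojasiewicz recursion
$$D_{t+1}\le(1-m\eta_t)D_t$$
for all large $t$. The factors eventually lie in $(0,1)$, and their product tends to zero because $\sum_t\eta_t=\infty$. Thus $\limsup_tD_t\le0$, and (7) gives $\limsup_t\|\mathbf w_t-\mathbf w^*\|\le\sqrt C/m<r$.

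It remains to show that every point within distance $r$ of $\mathbf w^*$ lies in $\mathcal B_r(\mathbf w^*)$. We use the same two quadratic bounds as Liu et al. Let $\|\mathbf w-\mathbf w^*\|\le r$, $i\notin\mathcal O$, and $j\in\mathcal O$. Then
$$f_i(\mathbf w)\le\frac{L^c}2r^2<\frac{\mu^o}2(\delta-r)^2\le f_j(\mathbf w).$$
The first inequality follows by integrating $\|\nabla f_i(\mathbf z)\|\le L^c\|\mathbf z-\mathbf w^*\|$ along the segment from $\mathbf w^*$ to $\mathbf w$. The second is $\kappa r<\delta-r$. The third is strong convexity at the minimizer of $f_j$, which is at distance at least $\delta-r$ from $\mathbf w$. ∎
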